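# Improving known solutions can be easy: an oracle for an infinite hierarchy that is easy on average

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranjan, Chari and Rohatgi proved that, unless the polynomial hierarchy collapses, some NP-optimization problems cannot be solved with $n^{1-\epsilon}$ counterexamples. They asked whether one can go further. For every function $f(n)\ge n^{1-o(1)}$, we construct an oracle relative to which the polynomial hierarchy is infinite and the following hold together.

- At every level of the hierarchy, every optimization problem is solved with $f(n)$ counterexamples by a student with an oracle for the level below.
- $\Theta_k^P=\Delta_k^P$ for every $k\ge2$. In particular $P^{NP}=P^{NP[\log]}$.
- Every language in the hierarchy has an errorless average polynomial time algorithm under every samplable distribution.

So these statements, even taken together, do not collapse the hierarchy by any relativizing proof. For $f(n)=n/\log n$ the levels remain distinct against time $2^{n^{1-\epsilon}}$. Without oracles, we show that formulas with linearly many independent satisfying assignments can exist only if $\Sigma_2^P$ is hard on average for errorless algorithms.

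## 1 Introduction

The assumption that the polynomial hierarchy $PH$ is infinite is the standard source of evidence in structural complexity. This paper concerns three questions on which it has stopped short.

The first comes from the counterexample model of Krajíček, Pudlák and Sgall [KPS90]. A polynomial time student proposes solutions to an optimization problem, and a teacher answers each one with a better solution for as long as there is one. Ranjan, Chari and Rohatgi [RCR90] showed that if $PH$ does not collapse, then $n^{1-\epsilon}$ counterexamples do not suffice. Their proof builds formulas with $n^{1-\epsilon}$ *independent* satisfying assignments, none of which can be computed from the rest. They asked whether there can be superpolynomially many, or even linearly many, and whether some problem needs superpolynomially many counterexamples. Recent worst-case separations for student–teacher games are still confined to sublinear numbers of rounds [JT26].

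The second concerns adaptive queries. If the hierarchy of constantly many queries to NP collapses, so does $PH$ [Kad88]. No such consequence is known for $P^{NP}=P^{NP[\log]}$, or for its higher analogues $\Theta_k^P=\Delta_k^P$. This leaves a gap in bounded arithmetic. The theories $T_2^k$ and $S_2^{k+1}$ differ if $PH$ is infinite [KPT91], but Krajíček's separation of $S_2^k$ from $T_2^k$ assumes $\Theta_{k+1}^P\ne\Delta_{k+1}^P$ [Kra93]. The closest oracle result we know is due to Mahmoud [Mah26]. It gives $\Theta_2^P=\Delta_2^P$ and $\Sigma_2^P\neq\Pi_2^P$, with $PH=\Sigma_3^P$.

The third is whether an infinite hierarchy must contain a problem that is hard on average. Impagliazzo [Imp11] gave an oracle for which NP is easy on average and $P\ne NP$. Hirahara and Nanashima [HN21] made all of $PH$ easy on average while NP needs nearly exponential time. Neither result provides an infinite hierarchy.

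We show that a single oracle blocks all three implications, at all levels at once. The exponent in [RCR90] is therefore the best that a relativizing proof can obtain from their hypothesis. We do not decide the unrelativized implications.

As in [Imp11, HN21], we apply a sequence of random restrictions and record what they reveal at ever greater lengths of the oracle. There are two obstacles. The restrictions that separate the levels of $PH$ [Yao85, Hås86] remove a layer from the hard function each time they remove one from a circuit. Ours are published in the oracle, so they must leave every layer of the hard function in place. Also, a shallow decision tree does not yield a good student. She has to guess the answers to its queries, and each counterexample moves her to another branch, of which there can be exponentially many. Lemma 1 overcomes both obstacles. Its proof adapts Razborov's encoding proof of the switching lemma [Raz95].

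Section 2 gives the definitions. Section 3 proves the switching lemma, and Section 4 constructs the oracle. Section 5 proves the unrelativized result on independent assignments.

## 2 Preliminaries

We write $\Delta_{k+1}^P$ for polynomial time with a $\Sigma_k^P$ oracle, and $\Theta_{k+1}^P$ for the same class with $O(\log n)$ queries. We put $\Sigma_0^P=P$. Logarithms are to base 2. Relative to an oracle $O$, all machines have access to $O$, and formulas are replaced by circuits with $O$-gates.

### 2.1 The counterexample model

**Definition 1** *Let $k\ge1$. A $\Sigma_k$-optimization problem consists of a feasibility relation $R(x,y)$, with $|y|$ polynomially bounded in $|x|$, and an integer value $\sigma(x,y)$ to be maximized. Both are computable in polynomial time with an oracle in $\Sigma_{k-1}^P$.*

For $k=1$ these are the NP-optimization problems. Every instance is also given a *null solution*, which is feasible and worse than all others. An example is $LEXMAXSAT$, where the feasible solutions are the satisfying assignments of a formula, ordered lexicographically.

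**Definition 2** *A student for a $\Sigma_k$-optimization problem is a deterministic machine with an oracle in $\Sigma_{k-1}^P$ that proposes feasible solutions, taking polynomial time for each. The teacher answers each non-optimal proposal with a better feasible solution, called a counterexample. The problem is in $\mathcal C_k[f(n)]$ if some student reaches an optimal solution after at most $f(n)$ counterexamples, on all instances of length $n$ and against all teachers.*

A transducer $D$ *recovers* a satisfying assignment $y$ of $F$ if it outputs $y$ when given $F$ and all the other satisfying assignments. A probabilistic $D$ must do so with probability at least $1/2$. The satisfying assignments of $F$ are *independent for $D$* if it recovers none of them.

**Theorem 1** [RCR90] *If $PH\neq\Sigma_3^P$, then $LEXMAXSAT\notin\mathcal C_1[n^{1-\epsilon}]$ for every $\epsilon>0$.*

The proof of Theorem 1 relativizes. We use the theorem only for comparison.

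### 2.2 Average polynomial time

An ensemble $\mu=(\mu_m)_{m\ge1}$ is *samplable* if a probabilistic polynomial time machine produces $\mu_m$ on input $1^m$. It is *$PH$-samplable* if the machine may also use an oracle in $PH$.

**Definition 3** *$(L,\mu)\in AvgP$ if there is a deterministic polynomial time algorithm with the following properties. On input $(x,1^m,1^t)$, with $x$ in the support of $\mu_m$, it either decides correctly whether $x\in L$ or outputs "?". For $x$ drawn from $\mu_m$, it outputs "?" with probability at most $1/t$.*

This is equivalent to Levin's definition; see [BT06].

## 3 Searching a Tree with Revisable Answers

Fix integers $K\ge2$ and $\ell\ge1$. Consider the complete tree of height $K$ in which every internal node has $2^\ell$ children. Leaves have height 0.

**Definition 4** *For $1\le g\le K$, a $g$-world $w$ gives a value to each node of height at most $g$. The value of a leaf is $\bot$ or $\top$. The value of an internal node is $\bot$ or one of its children. Whenever $v$ is a child of $u$ and both have values,*
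$$w(v)=\bot\iff w(u)=v.\tag{1}$$
*A node with value $\bot$ is marked. A world is a $K$-world.*

Thus an internal node has at most one marked child, and it is marked exactly when it has none. The oracle will display the marks of the leaves. Being marked at height $k$ is then a $\Pi_k$ property.

**Definition 5** *A condition $\rho$ consists of a set $H$ of hidden nodes, together with values for all other nodes, which are called fixed. We require that:*

- *$H$ contains the root and is closed under parents;*
- *each hidden node of height $a\ge1$ has the same number $N_a\ge2$ of hidden children;*
- *(1) holds for pairs of fixed nodes, and every fixed child of a hidden node is unmarked.*

*A $g$-world obeys $\rho$ if it has the prescribed values at the fixed nodes.*

In such a $g$-world, an unmarked hidden internal node points to a hidden child. We can always *refill* the subtree of a hidden node $v$, in accordance with $\rho$, so that $v$ is marked or unmarked as we please. To do so, go downward from $v$ and let each unmarked hidden internal node point to any hidden child.

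**Definition 6** *Let $1\le g<K$. Let $\beta_1,\dots,\beta_{g+1}$ be positive integers such that each $N_a2^{-\beta_a}$ is an integer greater than 1. A random $g$-restriction $\rho'$ of $\rho$ is obtained as follows.*

- *Independently for each $u\in H$ of height $a$, where $1\le a\le g+1$, choose a uniformly random set $Z(u)$ of $N_a2^{-\beta_a}$ hidden children. If $a\le g$, also choose $\pi(u)$ uniformly from $Z(u)$. For leaves put $\pi(v)=\top$.*
- *The new hidden set $H'$ contains all nodes of $H$ of height greater than $g$. A lower node $v$ with parent $u$ is in $H'$ if and only if $u\in H'$ and $v\in Z(u)$.*
- *The nodes of $H\setminus H'$ are fixed from the top down. Such a node $v$ receives $\bot$ if its parent has been fixed to the value $v$. Otherwise it receives $\pi(v)$.*

Then $\rho'$ is a condition, and every world obeying it obeys $\rho$. The hidden tree becomes thinner but keeps its height. Note that $\rho'$ does not depend on the values of $\pi$ on $H'$.

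**Notation:** An *$h$-procedure* is a decision tree that reads values of nodes of height at most $h$, never the same node twice. A *term* is an assignment of values to some nodes, such as the answers along a branch of a procedure. Its *width* is the number of these nodes. For the rest of this section, fix $\rho$, $g$, and a finite ordered list of terms of width at most $d$, all on nodes of height less than $g$. For a term $B$, let $cl(B)$ consist of its nodes and their ancestors of height at most $g$. Thus $|cl(B)|\le Kd$.

**Definition 7** *Given $\rho'$, a state $\alpha$ assigns values to a set $\mathrm{dom}\,\alpha\subseteq H'$ of nodes of height at most $g$ that is closed under parents up to height $g$. Each value is $\bot$, a child in $H'$, or, for a leaf, $\top$. Property (1) holds within the domain.*

*A completion of $\alpha$ is a $g$-world that obeys $\rho'$, extends $\alpha$, and marks no node of height $g$ in $H'\setminus\mathrm{dom}\,\alpha$. We write $B(\alpha)$ for the first term of the list that some completion of $\alpha$ satisfies, if there is one.*

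*A run is a sequence of states $\emptyset=\alpha_0,\alpha_1,\dots,\alpha_t$ such that for each $i<t$:*

- *$B(\alpha_i)$ exists, and $\mathrm{dom}\,\alpha_{i+1}=\mathrm{dom}\,\alpha_i\cup\big(cl(B(\alpha_i))\cap H'\big)\ne\mathrm{dom}\,\alpha_i$;*
- *$\alpha_{i+1}$ agrees with $\alpha_i$ on $\mathrm{dom}\,\alpha_i$, except possibly at nodes of height $g$ where $\alpha_i$ is $\bot$.*

*The size of the run is $|\mathrm{dom}\,\alpha_t|$.*

The exception in the second clause allows a student to assume that a node has no marked child, and to revise this when she is shown one.

**Lemma 1** *Put $\beta=\beta_1$. Suppose that $\beta_{a+1}\ge\max(2\beta_a,\,8\log N_a)$ for $1\le a\le g$, and that $K,d,M$ are positive integers at most $2^{\beta/100}$. Then the probability over $\rho'$ that some run has size at least $M$ is at most $2^{-\beta M/8}$.*

**Proof:** Since $K\ge2$, we have $\beta\ge100$. Put $N_0=1$. A run of size at least $M$ has an initial segment whose size $r$ satisfies
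$$M\le r\le M+Kd\le2^{3\beta/100}.$$
This segment has at most $r$ steps. Its *code* is a list of $r$ records, one for each node of its final domain. The record of a node gives:

- its height $a$;
- the index $i+1$ of the first state containing it, and its position in $cl(B(\alpha_i))$;
- its final value, which is one of $N_a+1$ possibilities, a child being named by its rank among the children in $H$;
- the index of the first state in which it has that value.

In earlier states that contain the node, its value is $\bot$. Fix a code, with heights $a_1,\dots,a_r$, and let $E$ be the event that some run has this code. We bound $\Pr[E]$ by means of a decoder that knows $\rho$, the list, the code and $\pi$, but not the sets $Z(u)$.

*The decoder.* For a partial assignment $\alpha$ on $H$, define $w_{\pi,\alpha}$ on the nodes of height at most $g$ from the top down. Nodes outside $H$ take their values from $\rho$, and nodes of $\mathrm{dom}\,\alpha$ take theirs from $\alpha$. Any other node $v$ receives $\bot$ if its height is less than $g$ and its parent has value $v$. Otherwise it receives $\pi(v)$.

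If $\alpha$ is a state, then $w_{\pi,\alpha}$ is a completion of $\alpha$. Indeed, (1) holds by construction, and the hidden nodes of height $g$ outside $\mathrm{dom}\,\alpha$ are unmarked. Nodes of $H'$ point only into $H'$, so the nodes of $H\setminus H'$ receive exactly the values prescribed by $\rho'$.

The decoder starts with $\alpha_0=\emptyset$. Having found $\alpha_i$, it takes the first term satisfied by $w_{\pi,\alpha_i}$ as its guess for $B(\alpha_i)$. The code then determines $\alpha_{i+1}$. It outputs the final domain $U$, provided that $U\subseteq H$ consists of $r$ nodes with the recorded heights and is closed under parents up to height $g$. If this check or any earlier step fails, it outputs nothing. Let $G$ be the event that it outputs a subset of $H'$.

*A lower bound on $\Pr[G]$.* Fix all the sets $Z(u)$ and the values of $\pi$ outside $H'$. This determines $\rho'$. Suppose $E$ holds, and choose a run with the given code. For each step choose a completion $w_i$ of $\alpha_i$ that satisfies $B(\alpha_i)$.

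The values $\pi(v)$ at internal nodes of $H'$ are still independent and uniform in $Z(v)$. Each node enters the domain only once. So, with probability at least $\prod_{l}N_{a_l}^{-1}$,
$$\pi(v)=w_i(v)\quad\text{for all } i \text{ and all } v\in\mathrm{dom}\,\alpha_{i+1}\setminus\mathrm{dom}\,\alpha_i\text{ with }w_i(v)\ne\bot .$$

Assume that this happens. The completions $w_{\pi,\alpha_i}$ and $w_i$ agree on $\mathrm{dom}\,\alpha_i$ and outside $H'$. By downward induction they also agree on the rest of $\mathrm{dom}\,\alpha_{i+1}$. A new node of height $g$ is unmarked in both. A lower new node has the same mark in both, because its parent has the same value in both. An unmarked new node has value $\pi(v)$ in both.

Hence $w_{\pi,\alpha_i}$ satisfies $B(\alpha_i)$. Being a completion of $\alpha_i$, it satisfies no earlier term. The decoder therefore reconstructs the run, and
$$\Pr[G]\ \ge\ \Pr[E]\prod_{l=1}^rN_{a_l}^{-1}.\tag{2}$$

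*An upper bound on $\Pr[G]$.* Now fix $\pi$ instead. This determines $U$, if there is an output. The sets $Z(u)$ remain independent. Each is uniform, subject to containing $\pi(u)$ when $u$ has height at most $g$.

Call $v\in U$ *free* if it has height $g$ or is not the $\pi$-value of its parent. If $u$ has height $a+1$, then $Z(u)$ contains $q$ given free children with probability at most $2^{-q\beta_{a+1}}$. So $U\subseteq H'$ with probability at most $2^{-X}$, where $X$ is the sum of $\beta_{\mathrm{height}(v)+1}$ over the free nodes $v$.

Following $\pi$ downward from the free nodes partitions $U$ into chains. Along a chain, $\beta_{\mathrm{height}(v)+1}$ at least halves at each step. Hence $2X\ge\sum_l\beta_{a_l+1}$, and
$$\Pr[G]\ \le\ \prod_{l=1}^r2^{-\beta_{a_l+1}/2}.\tag{3}$$

*Summing over codes.* By (2) and (3), the probability that some run has size $r$ is at most the $r$-th power of
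$$\sum_{a=0}^g r^2Kd\,(N_a+1)N_a\,2^{-\beta_{a+1}/2}\ \le\ 2r^2K^2d\,2^{-\beta/4}\ \le\ 2^{-0.15\beta}.$$
Summing over $M\le r\le M+Kd$ gives at most $2\cdot2^{-0.15\beta M}\le2^{-\beta M/8}$. ∎

We next relate completions to actual worlds. Let $w$ be a world obeying $\rho'$. A state $\alpha$ is *sound* for $w$ if it agrees with $w$, except perhaps at nodes $u$ of height $g$ with $\alpha(u)=\bot\ne w(u)$. For each such $u$ we call the child $w(u)$ *missed*. A related transfer argument, for tables of depth two, appears in [Mah26].

**Lemma 2** *Suppose each node of height $g$ in $H'$ has more than $d$ children in $H'$. Let $\alpha$ be sound for $w$. If $w$ satisfies a term $B$ of the list and $cl(B)$ contains no missed node, then some completion of $\alpha$ satisfies $B$.*

**Proof:** Restrict $w$ to heights at most $g$, and make two kinds of changes.

Let $c=w(u)$ be missed. Then $c\notin\mathrm{dom}\,\alpha$, since otherwise $\alpha(c)=\bot$ would force $\alpha(u)=c$. So the subtree of $c$ meets neither $\mathrm{dom}\,\alpha$ nor $B$. Mark $u$, and refill the subtree of $c$ with $c$ unmarked.

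Let $u\in H'\setminus\mathrm{dom}\,\alpha$ be a marked node of height $g$. Its subtree is disjoint from $\mathrm{dom}\,\alpha$. It has a child $c\in H'$ whose subtree contains no node of $B$. Point $u$ to $c$, and refill the subtree of $c$ with $c$ marked.

The result is a completion of $\alpha$, and no node of $B$ has changed its value. ∎

**Lemma 3** *Suppose each node of height $g$ in $H'$ has more than $d$ children in $H'$, and every run has size less than $M$. Then there are a procedure and a strategy that work as follows in every world $w$ obeying $\rho'$.*

*(a) A $g$-procedure of depth less than $M$ decides whether $w$ satisfies a term of the list.*

*(b) Suppose the list ends with the empty term. A player proposes terms satisfied by $w$, and an opponent replies to each with an earlier term satisfied by $w$, if there is one. The player can ensure that there are fewer than $M$ replies. She reads at most $M(d+1)$ nodes, all of height less than $g$.*

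**Proof:** (a) Start with $\alpha=\emptyset$, and keep $\alpha$ equal to $w$ on its domain. If $B(\alpha)$ does not exist, then $w$ satisfies no term, by Lemma 2. If $cl(B(\alpha))\cap H'\subseteq\mathrm{dom}\,\alpha$, then $w$ agrees with every completion on the nodes of $B(\alpha)$, and so satisfies it. Otherwise read the new nodes of $cl(B(\alpha))\cap H'$, add them to $\alpha$, and repeat. The successive states form a run, so fewer than $M$ nodes are read.

(b) The player keeps a sound state $\alpha$, initially empty. The term $B(\alpha)$ always exists, because $\alpha$ has a completion and the empty term is in the list.

If $cl(B(\alpha))\cap H'\not\subseteq\mathrm{dom}\,\alpha$, she *expands* the domain to include this set. She reads the new nodes of height less than $g$, and gives the new nodes of height $g$ the value $\bot$. Whenever a node of height $g$ now has a marked child in the domain, she points it to that child. The result is a sound state.

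Otherwise she proposes $B(\alpha)$. This term involves only heights less than $g$, where $\alpha$ is correct, so $w$ satisfies it. Suppose the reply is $B'$. No completion of $\alpha$ satisfies $B'$, so by Lemma 2 there is a missed node $c$ in $cl(B')$. She finds one by reading the at most $d$ nodes of height $g-1$ in $cl(B')$. She changes the value of its parent from $\bot$ to $c$, which again gives a sound state.

At any time, the states from which she has expanded, followed by her current state, form a run. So the domain always has fewer than $M$ nodes. Each reply corrects a different one of them. ∎

## 4 Upper Bounds in Counterexample Computations

We now construct the oracle. The bound in Lemma 1 is small enough to cover all instances of length $m$ when $M$ is a little larger than $m/\beta$. This is the source of the sublinear number of counterexamples.

**Theorem 2** *Let $f$ be a nonnegative function such that, for every $\epsilon>0$, $f(n)\ge n^{1-\epsilon}$ for all large $n$. There is an oracle $O$ relative to which:*

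1. *$\Pi_k^P\not\subseteq\Sigma_k^P$ for every $k\ge1$.*
2. *For every $k\ge1$, every $\Sigma_k$-optimization problem is in $\mathcal C_k[f(n)]$.*
3. *$\Theta_k^P=\Delta_k^P$ for every $k\ge2$.*
4. *$(L,\mu)\in AvgP$ for every $L\in PH$ and every $PH$-samplable $\mu$.*

*If $f(n)\ge n/\log n$ for all large $n$, then part 1 can be strengthened to $\Pi_k^P\not\subseteq\Sigma_k\text{-}TIME[2^{n^{1-\epsilon}}]$ for all $k\ge1$ and $\epsilon>0$.*

**Proof:** We may assume $f(n)\le n$. Part 3 then follows from part 2 by Lemma 4 in the appendix.

**Sentences and requirements.** A *$k$-sentence* consists of $k$ alternating blocks of Boolean quantifiers followed by a circuit with oracle gates, with no free variables. Its size is the number of variables, gates and wires. A sentence of size at most $s$ depends only on oracle strings of length at most $s$. For $k\le s$ it has a description of $O(s\log s)$ bits. Acceptance by a $\Sigma_k$ machine in time $t$ is expressed by a $k$-sentence of size polynomial in $t$ that begins with $\exists$. We take queries to $\Sigma_k^P$ oracles to be $k$-sentences.

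Fix three enumerations, all given by clocked oracle machines:

- the optimization problems $\mathcal P_e$, where $\mathcal P_e$ has level at most $e$;
- the pairs $(L_e,\mu^e)$ of a language in $PH$ and a $PH$-samplable ensemble, both using at most $e$ quantifier blocks;
- the machines $A_e$, where $A_e$ is a $\Sigma_k$ machine for some $1\le k\le e$.

All clocks are polynomial. For the strengthened form of part 1, the $A_e$ also range over the clocks $2^{n^{1-\epsilon}}$ with rational $\epsilon>0$.

Choose a polynomial $t_e(m)\ge m$ that bounds the following quantities. For instances of $\mathcal P_e$ of length $m$, it bounds the lengths of solutions, and the number and sizes of the queries needed to evaluate a solution. For $\mu^e_m$, it bounds the number and sizes of the sampler's queries, and the size of the sentence "$x\in L_e$" for any possible output $x$. We say that $m$ *fits in $s$* for $e$ if $t_e(m)\le s$.

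**Layout of the oracle.** The nodes of the tree with parameters $K,\ell$ are named by strings that begin with 0 and have a common length $\nu$, where $\ell<\nu=O(K\ell)$. A name specifies $K$, $\ell$ and the path from the root. Given $O$, call a leaf marked if its name is in $O$, and an internal node marked if none of its children is. The set $MARK_k$ of names of marked nodes of height $k$ is in $\Pi_k^P$ relative to $O$.

The construction proceeds in stages $j=1,2,\dots$. Each stage selects one tree and one world on it, and puts the marked leaves into $O$. No other strings beginning with 0 are in $O$. In that world, the value of a node of height $a$ is computable in polynomial time with a $\Sigma_a^P$ oracle. For $a=0$ this takes one query to $O$. For $a\ge1$ it is a prefix search for a marked child.

The *scales* are $s_0,s_1,\dots$, where $s_0$ is a large constant and $s_{i+1}=s_i^5$. We treat them in order, and each stage treats at least one. When stage $j$ treats scale $s$, it writes two tables.

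- The *verdict table* assigns "true", "false" or "?" to each sentence of size at most $s$ with at most $j$ blocks.
- The *strategy table* is indexed by an $e\le j$, an instance of $\mathcal P_e$ whose length fits in $s$, and a history of $O(s^4)$ bits. It gives an instruction, either to read a named node or to propose a named solution.

The tables are stored bit by bit on strings of length $s^5$ beginning with 1. So sentences of size at most $s$ cannot see the tables of scale $s$ or of any later scale. Strings not used for leaves or tables stay out of $O$.

**Parameters of stage $j$.** Put $K=j+2$. We take $\ell$ sufficiently large in terms of $j$, $f$, the first $j$ members of each enumeration, and the earlier stages. In particular, $\nu$ exceeds every scale treated so far. Put
$$\beta=\left\lfloor\frac{\ell}{(\log\ell)^{K+1}}\right\rfloor,\qquad\gamma=\left\lfloor\frac{\beta}{\log\ell}\right\rfloor .$$
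Let $\tau$ be the largest integer at most $2^\gamma$ such that
$$\lfloor m/\gamma\rfloor\le f(m)\quad\text{for all }m\le\tau.\tag{4}$$

Then $\tau$ grows faster than every polynomial in $\ell$. Indeed, (4) is trivial for $m<\gamma$. For fixed $C$, large $\ell$ and $\gamma\le m\le\ell^C$, we have $\gamma\ge\sqrt\ell$ and hence $m/\gamma\le m^{1-1/(2C)}\le f(m)$. If $f(m)\ge m/\log m$ for all large $m$, then $\tau=2^\gamma$.

First treat the remaining scales $s<\nu$. At such a scale, every string of length at most $s$ is already decided. The verdict table gives the correct truth values, and the strategy table proposes an optimal solution at once.

The scales with $\nu\le s\le\tau$ are *active*. There is at least one, and there are at most $\log\ell$. Each will use $j+1$ restrictions. Put
$$J=(j+1)\lceil\log\ell\rceil,\qquad \beta_a=\beta\,(8J+8)^{a-1}.$$
Start from any condition with $N_a=2^{(J+1)\beta_a}$ for $1\le a\le K$. One exists, since $(J+1)\beta_K\le\ell$ for large $\ell$.

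The stage uses at most $J$ restrictions. So each $N_a$ remains a power of two, at least $2^{\beta_a}$, and $8\log N_a\le\beta_{a+1}$ throughout. Every active scale satisfies $K\le s^2\le2^{2\gamma}\le2^{\beta/100}$. Thus the numerical hypotheses of Lemmas 1–3 hold whenever $d,M\le s^2$.

**Treating an active scale $s$.** Every string of length at most $s$ is decided, except for the leaves of the current tree. So the truth of a sentence of size at most $s$ is a function of the world. We establish the following for $g=0,1,\dots,j$ in turn:

$(*_g)$ Every $g$-sentence of size at most $s$ is decided by a $g$-procedure of depth at most $s$, in all worlds obeying the current condition.

Evaluating the circuit proves $(*_0)$. Later restrictions preserve $(*_g)$, since they only shrink the set of worlds. Assume $(*_{g-1})$, and form two kinds of lists, with $d=s^2$.

*Sentence lists.* For each $g$-sentence $\exists y\,\varphi(y)$ of size at most $s$, list the accepting branches of the procedures for all the sentences $\varphi(y)$. For $\forall y\,\varphi(y)$, list the rejecting branches. Give these lists the bound $M=s$. There are $2^{O(s\log s)}\le2^{O(s\gamma)}$ of them.

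*Solution lists.* Let $e\le j$, let $\mathcal P_e$ have level $g$, and let $|x|$ fit in $s$. By $(*_{g-1})$, each candidate solution $y$ has a $(g-1)$-procedure of depth at most $s^2$ that determines its feasibility and value. Take the branches that report feasibility, for all $y$, and label each with its $y$. List them in order of decreasing value. End the list with the empty term, labelled with the null solution. Give this list the bound $M=\lfloor|x|/\gamma\rfloor+1\le s$. At most $j2^{\gamma M}$ solution lists have a given bound $M$.

Apply a random $g$-restriction. By Lemma 1, the probability that some list has a run of size at least its bound is at most
$$2^{O(s\gamma)}\,2^{-\beta s/8}+\sum_{M\ge1}j\,2^{(\gamma-\beta/8)M}.$$
This is less than 1 for large $\ell$, because $\gamma=o(\beta)$. Fix a restriction for which no list has such a run. Lemma 3(a) gives $(*_g)$.

Lemma 3(b) gives a student strategy for each instance $x$ above. When the player proposes a term, the student proposes its label, which is feasible. When the teacher returns a better solution, the student runs the procedure for that solution. The branch she follows is an earlier term of the list, and she uses it as the opponent's reply.

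She receives at most $\lfloor|x|/\gamma\rfloor\le f(|x|)$ counterexamples, by (4). She reads $O(s^3)$ nodes, all of height less than $g$, so her history has $O(s^4)$ bits. The same strategy works in every world obeying the current condition. Write it into the strategy table.

*The verdict table.* After $(*_j)$ is established, we apply one more $j$-restriction. Let $e\le j$, let $m$ fit in $s$, and fix the coin tosses of the sampler for $\mu^e_m$. Consider the $j$-procedure that first computes the sample $x$ and then runs the procedure for "$x\in L_e$". Its depth is at most $2s^2$. Call the coin tosses *bad* if, when run on $w_{\pi,\emptyset}$, this procedure reads a node of the new hidden set $H'$.

The $j$-world $w_{\pi,\emptyset}$ is independent of the sets $Z(u)$ at height $j+1$. A node that is read can lie in $H'$ only if its ancestor of height $j$ (possibly itself) is selected by one of those sets. So given coin tosses are bad with probability at most $2s^22^{-\beta}$. There are at most $js$ pairs $(e,m)$, and $2js^32^{-\beta}\le1/s$. Hence we can fix a restriction for which, for every pair, at most a fraction $1/s$ of the coin tosses are bad.

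Suppose the coin tosses are not bad. Since $w_{\pi,\emptyset}$ obeys the new condition, every world obeying that condition follows the same branch. So the sample $x$, and the truth value of "$x\in L_e$", are the same in all these worlds.

In the verdict table, give a sentence its truth value if that value is the same in all worlds obeying the new condition. Otherwise give it "?". This completes the treatment of scale $s$.

**Ending the stage.** Let $s$ be the last active scale, so that $s>\tau^{1/5}$. Let $A_j$ be a $\Sigma_k$ machine. For large $\ell$, its acceptance of any input of length $\nu$ is expressed by a $k$-sentence of size at most $s$. For a polynomial clock this holds because $\tau$ is superpolynomial in $\ell$. For the other clocks it holds because $\tau=2^\gamma$ and $\nu^{1-\epsilon}=o(\gamma)$.

Take any world $w$ obeying the final condition. Since $k+1<K$, some hidden node $u$ of height $k+1$ is unmarked. It points to a marked hidden node $v$ of height $k$. If $A_j$ rejects the name of $v$ in $w$, we select $w$.

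Otherwise the sentence $\exists y\,\varphi(y)$ expressing acceptance is true in $w$. Choose $y$ with $\varphi(y)$ true. By $(*_{k-1})$, this is verified by reading at most $s$ nodes, all of height less than $k$. Hidden internal nodes have at least $2^\beta>s+1$ hidden children. So $v$ has a hidden child $c$ and a hidden sibling $v'$ whose subtrees contain none of the nodes read.

Point $u$ to $v'$ and $v$ to $c$. Refill the subtrees of $v'$ and $c$ with these two nodes marked. The resulting world obeys the final condition. In it $v$ is unmarked, while $A_j$ still accepts the name of $v$. We select this world.

In either case $A_j$ does not decide $MARK_k$. The selected world obeys every condition of the stage, and later stages change no string of length at most $s$. So all the tables written remain correct.

**Verification.** Every $A_j$ is defeated, which proves part 1 and its strengthening.

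For part 2, the student for $\mathcal P_e$ takes the least scale $s$ that belongs to stage $e$ or later and in which $|x|$ fits. This scale is polynomial in $|x|$. She follows the strategy table. If $\mathcal P_e$ has level $k$, she is asked to read only nodes of height less than $k$, which she can do with her $\Sigma_{k-1}^P$ oracle.

For part 4, the algorithm for $(L_e,\mu^e)$ on input $(x,1^m,1^t)$ takes the least scale $s\ge t$ that belongs to stage $e$ or later and in which $m$ fits. It returns the verdict on "$x\in L_e$". This takes polynomial time and is never wrong. It gives "?" with probability at most $1/s\le1/t$. ∎

By Theorem 1, no oracle with an infinite hierarchy satisfies part 2 with $f(n)=n^{1-\epsilon}$. The question about independent assignments has the same threshold, by the simulation used in [RCR90].

**Corollary 1** *Relative to the oracle of Theorem 2, there is a deterministic polynomial time transducer that recovers some satisfying assignment of every circuit $F$ having more than $f(|F|)$ satisfying assignments.*

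**Proof:** The transducer simulates the student for $LEXMAXSAT$. It answers each proposal with the least better assignment in its input list, and stops if there is none. If the student proposes a satisfying assignment that is missing from the list, the transducer outputs it.

Consider the interaction in which the list is complete. If the student proposed only the null solution and assignments she had received, she would have to receive all of them. That takes more than $f(|F|)$ counterexamples. So at some point she proposes a satisfying assignment $y$ that she has not received. Removing $y$ from the list leaves the interaction unchanged up to that point, so $y$ is recovered. ∎

## 5 Transducers with Randomness

There is no oracle in this section. We show that any proof of a linear bound for independent assignments, whether or not it relativizes, would establish average-case hardness. The method is Hirahara's use of random inner products [Hir21], which also underlies symmetry of information and chain rules for time-bounded Kolmogorov complexity [Hir22, KK25].

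We use the Goldreich–Levin theorem [GL89] in the following form. Suppose a probabilistic procedure predicts $\langle a,y\rangle$, for uniform $a\in\mathbb F_2^n$, with probability at least $1/2+\eta$. Then, with calls to the procedure and in time polynomial in $n/\eta$, one can produce a list that contains $y$ with probability at least $1/2$.

**Theorem 3** *Suppose $(L,\mu)\in AvgP$ for every $L\in\Sigma_2^P$ and every samplable $\mu$. Then for every $c>0$ there is a probabilistic polynomial time transducer that recovers some satisfying assignment of every formula of length $n\ge2$ bits having at least $cn/\log n$ satisfying assignments.*

**Proof:** Put $r=\lceil cn/\log n\rceil$ and $b=\lceil(n+2)/r\rceil=O(\log n)$. Pad assignments to $n$ bits. Consider tuples $(1^n,G_1,\dots,G_r,z_1,\dots,z_r)$, where $G_i\in\mathbb F_2^{b\times n}$ and $z_i\in\mathbb F_2^b$. Put a tuple in $Q$ if some formula of length $n$ has at least $r$ satisfying assignments, and the first $r$ of them, $y_1<\dots<y_r$, satisfy $G_iy_i=z_i$ for all $i$.

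Then $Q\in\Sigma_2^P$, and a uniform tuple is in $Q$ with probability at most $2^{n-rb}\le1/4$. Run the algorithm of Definition 3 for $Q$ on the uniform distribution with $t=4$, and accept unless it answers "no". This test accepts every member of $Q$, and at most half of all tuples.

Fix a formula $F$ of length $n$ whose first $r$ satisfying assignments are $y_1,\dots,y_r$. Start from a uniform tuple, and replace the $rb$ bits of $z_1,\dots,z_r$, in order, by those of $G_1y_1,\dots,G_ry_r$. Some replacement, say of a bit of $z_i$, raises the acceptance probability by at least $\eta=1/(2rb)$. Let $a$ be the corresponding row of $G_i$. If we fix all other rows and all later bits at random, then with probability at least $\eta/2$ the increase remains at least $\eta/2$.

The transducer tries every bit position. When $y_i$ is the missing assignment, $y_1,\dots,y_{i-1}$ are the first entries of its sorted list. It chooses the other rows and the later bits at random, and computes $z_1,\dots,z_{i-1}$. It guesses the earlier bits of $z_i$, correctly with probability at least $2^{-b}$.

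To predict $\langle a,y_i\rangle$, it puts a random bit $u$ in the chosen position. It answers $u$ if the test accepts, and $1-u$ otherwise. When the choices above are good, this prediction is right with probability at least $1/2+\eta/2$. The transducer applies the Goldreich–Levin algorithm, and outputs any satisfying assignment it finds that is not in its input list.

One trial finds $y_i$ with probability at least $\eta2^{-b}/4$, which is inverse polynomial in $n$. Polynomially many trials raise the probability to $1/2$. ∎

## 6 Conclusion

An infinite polynomial hierarchy forces a student to use $n^{1-\epsilon}$ counterexamples. Relative to our oracles it forces essentially no more, at any level. It also fails to separate adaptive from parallel queries, and it fails to make any language in the hierarchy hard on average. A positive answer to either question of [RCR90] therefore needs a different hypothesis or a proof that does not relativize. For the question about independent assignments, it would in any case show that $\Sigma_2^P$ is hard on average.

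Two questions remain about the construction. Hirahara [Hir21] showed that $PH\subseteq DTIME[2^{O(n/\log n)}]$ if $PH$ is easy on average. Can the levels be separated all the way up to that bound in such a world? And can the equalities $\Theta_k^P=\Delta_k^P$ be made to hold at an arbitrary prescribed set of levels and fail at the others?

## Appendix

The following is a standard mind-change argument; compare [Kra93].

**Lemma 4** *Relative to any oracle, if every $\Sigma_k$-optimization problem is in $\mathcal C_k[n]$, then $\Delta_{k+1}^P=\Theta_{k+1}^P$.*

**Proof:** Let $L\in\Delta_{k+1}^P$ be decided by a machine that makes exactly $q(n)$ queries to a set $\{u:\exists z\,V(u,z)\}$. Here $z$ is polynomially bounded, and $V$ is decidable in polynomial time with a $\Sigma_{k-1}^P$ oracle.

Define a $\Sigma_k$-optimization problem as follows. A feasible solution for $x$ is a string of $q(|x|)$ answers, together with a witness $z$ for each query answered "yes" in the resulting computation. Its value is the answer string read in binary, with the first answer most significant. The correct answer string is feasible. Any other feasible string first departs from it by saying "no" in place of "yes", and so has smaller value. Hence every optimal solution determines whether $x\in L$.

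Take a student for this problem who needs at most $n$ counterexamples. The statement that some legal interaction on $x$ contains $i$ counterexamples is in $\Sigma_k^P$. Binary search finds the largest such $i$ with $O(\log n)$ queries. After any legal interaction with that many counterexamples, the student's next proposal is optimal. One further query asks whether some such interaction ends in a proposal that describes an accepting computation. Thus $L\in\Theta_{k+1}^P$. ∎
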